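# Compact formulation for cyclic lot-sizing with constant batches and seasonal Wagner–Whitin costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the data of a lot-sizing problem with batch size $C$ repeat every $n$ periods, and that $N$ such seasons are to be planned with equal initial and final stock. For Wagner–Whitin costs we give a formulation with $\mathcal O(n^3\log C)$ variables and constraints in which a single variable is integer. The number $N$ occurs only in the right-hand side, and the linear relaxation is exact if the cycle length is free. For general nonnegative costs the problem is NP-hard when $N$ is given in binary, and formulations of polynomial size need $\Omega(\sqrt n/\log n)$ integer variables in the worst case.

**Keywords:** compact formulation, lot-sizing, constant batch size, seasonal demand, continued fractions

Our subject is lot-sizing with constant batches when demands and costs are seasonal. The horizon consists of $N$ *seasons* of $n$ periods each, so there are $T:=Nn$ periods. Batches have an integer capacity $C\ge2$. The positive integer demands $d_t$ and the nonnegative rational costs $h_t,p_t,f_t$ of stock, production and batches depend only on the *class* of $t$, its residue modulo $n$. The cyclic problem reads

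$$
\begin{aligned}
\text{(CLCB)}\qquad \min\ &\sum_{t=1}^T(h_ts_t+p_tx_t+f_ty_t)\\
\text{s.t. }\ &s_0=s_T,\\
&s_{t-1}+x_t=d_t+s_t, &&t=1,\dots,T,\\
&0\le x_t\le Cy_t,\quad s_t\ge0,\quad y_t\in\mathbb Z_+, &&t=1,\dots,T.
\end{aligned}
$$

The input consists of $C$, $N$ and the data of one season, all in binary. We write (LCB) for the problem with $s_0=s_T=0$. Some optimal cyclic solution has a period with zero stock, so (CLCB) is (LCB) with a free choice of the class in which the horizon begins.

Pochet and Wolsey [13] solved (LCB) by a linear program of size $\mathcal O(T^3)$, with one subsystem for each regeneration interval $[\alpha,\beta]$. Let $d_{\alpha\beta}:=\sum_{t=\alpha}^\beta d_t$ and $r_{\alpha\beta}:=d_{\alpha\beta}\bmod C$. Stephan [16] merged the intervals that share the pair $(\alpha,r_{\alpha\beta})$ and reached size $\mathcal O(T^2\min\{T,C\})$. For *Wagner–Whitin costs*, meaning $p_t+h_t\ge p_{t+1}$ for all $t$, the constant capacity problem has a formulation of size $\mathcal O(T^2)$ [14]. Van Vyve [17] handles bounds on $y_t$ in time $\mathcal O(T^3)$. For seasonal data, all of these bounds are exponential in the input length. Graves and Orlin [7] treated seasonal data without batches, over an infinite horizon, as a minimum ratio circuit problem.

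With seasonal data, there are at most $nC$ different pairs $(\alpha\bmod n,\,r_{\alpha\beta})$, however large $N$ is. This suggests two questions. Can the aggregation be carried so far that the size no longer depends on $N$? And can the factor $C$ then be replaced by $\log C$? For (CLCB) with Wagner–Whitin costs both are possible with one integer variable (Theorem 1). For general costs, no fixed number of integer variables suffices (Theorem 2).

Until Section 1 we assume Wagner–Whitin costs, with $p_{n+1}=p_1$. We also admit seasonal bounds $y_t\le b_t$, where $b_t\in\mathbb Z_+\cup\{\infty\}$. Eliminating $x$ replaces $h_t$ by $p_t+h_t-p_{t+1}\ge0$ and adds a constant to the objective, so we take $p=0$. A *plan* is a pair $(s,y)$ of nonnegative integer vectors, indexed modulo $T$, with

$$s_{t-1}+Cy_t\ge d_t+s_t\qquad\text{for all }t.\tag{1}$$

If (1) has a solution $s\ge 0$ for a given $y$, then it has a smallest one,

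$$s_{t-1}=\max\Big\{0,\ \max_{l\ge t}\sum_{j=t}^l(d_j-Cy_j)\Big\}.\tag{2}$$

This solution is integral and satisfies $s_{t-1}=\max\{0,d_t+s_t-Cy_t\}$, so that $x_t=d_t+s_t-s_{t-1}\ge0$. Hence (CLCB) asks for a cheapest plan with $y\le b$. The cost depends only on the *totals* $S_\tau$ and $Y_\tau$, the sums of $s_t$ and $y_t$ over the periods of class $\tau$.

A *block* is an interval $I=[\alpha,\beta]$, considered up to shifts by multiples of $n$, with the stocks and batch numbers

$$w_{\alpha-1}:=0,\qquad w_t:=r_{t+1,\beta},\qquad m_t:=\Big\lceil\frac{d_t+w_t-w_{t-1}}C\Big\rceil\qquad(t\in I),$$

where $w_\beta=0$. These satisfy (1) with equality for $t>\alpha$, and with slack $\varepsilon:=(-d_{\alpha\beta})\bmod C$ for $t=\alpha$. Let $L_\tau,W_\tau,M_\tau$ be the sums of $1,w_t,m_t$ over the periods $t\in I$ of class $\tau$. With square brackets denoting an indicator,

$$CM_\tau=d_\tau L_\tau+W_\tau-W_{\tau-1}+\varepsilon\,[\tau\equiv\alpha].\tag{3}$$

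We regard $I$ as an arc from node $\alpha-1$ to node $\beta$ in a digraph whose nodes are the $n$ classes. Its *vector* is $V(I):=(|I|,W,M)$. We write $|I|=\ell+kn$ with $1\le\ell\le n$.

The Euclidean algorithm tells us which blocks are needed. Let $D:=d_{1n}$, and put $\theta_{-1}:=C$, $\theta_0:=D\bmod C$, $q_{-1}:=0$, $q_0:=1$. As long as $\theta_i>0$, let

$$\theta_{i+1}:=\theta_{i-1}\bmod\theta_i,\qquad q_{i+1}:=q_{i-1}+\lfloor\theta_{i-1}/\theta_i\rfloor q_i .$$

This ends with $\theta_\rho=0$, where $\rho=\mathcal O(\log C)$ and $q_\rho=C/\gcd(C,D)$. We use the following standard facts on continued fractions [10], for $0\le i<\rho$.

- **(E1)** $q_iD=\pi_iC+(-1)^i\theta_i$ for an integer $\pi_i$ coprime to $q_i$.
- **(E2)** $q_i\theta_{i-1}\le C$ and $q_{i+1}\theta_i\le C$.
- **(E3)** If $0<q<q_{i+1}$, then $qD$ has distance at least $\theta_i$ from every multiple of $C$.

Call a block *admissible* if $k=0$, or if $k<q_\rho$ and there is an $i\in\{0,\dots,\rho-1\}$ with

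$$k<2q_{i+1}\qquad\text{and}\qquad\varepsilon<2\theta_{i-1}.\tag{4}$$

Thus a long admissible block leaves little capacity unused.

**Lemma 1.** *For every plan there are a vector $\sigma\ge0$ and a closed walk of admissible blocks, whose vectors sum to some $(Nn,W,M)$, such that the totals of the plan satisfy*

$$S_\tau\ge W_\tau+C\sigma_\tau,\qquad Y_\tau\ge M_\tau+\sigma_\tau-\sigma_{\tau-1}\qquad\text{for all classes }\tau.\tag{5}$$

*Proof.* Call a plan *reduced* if all its stocks are less than $C$. If integers $0\le w_t<C$ and $m_t$ satisfy (1), then $m_t>-1$, so they form a reduced plan. This applies to

$$w_t:=s_t\bmod C,\qquad m_t:=y_t-\lfloor s_t/C\rfloor+\lfloor s_{t-1}/C\rfloor .$$

The totals $W,M$ of this plan satisfy (5) if $\sigma_\tau$ is the sum of $\lfloor s_t/C\rfloor$ over class $\tau$. Fix this $\sigma$. Among the reduced plans whose totals satisfy (5), call those with the smallest $\sum_\tau(W_\tau+M_\tau)$ *minimal*.

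In a minimal plan $(w,m)$, every slack in (1) is less than $C$, since otherwise $m_t$ could be lowered. Some stock is zero, since otherwise all stocks could be lowered. Finally,

$$\text{a positive slack in period }t\text{ implies }w_{t-1}=0,\tag{6}$$

since otherwise $w_{t-1}$ could be lowered. Cutting a minimal plan at all its zeros therefore gives a closed walk of blocks. Let $[\alpha,\beta]$ be one of them, so that $w_t>0$ for $\alpha\le t<\beta$. Then $k<q_\rho$, because otherwise $w_{\beta-nq_\rho}=0$.

We claim that there are no integers $k_1,k_2\ge1$ with $k_1+k_2\le k$ for which $a:=(-k_1D)\bmod C$ and $a':=k_2D\bmod C$ satisfy

$$a'\le a\le\varepsilon,\qquad a>0.\tag{7}$$

Suppose there are. Split the block into its first $k_1n$ periods, the next $k_2n$ periods, and a nonempty rest. Each part begins with a period of class $\alpha$. In these three periods, $d_t+w_t$ is congruent modulo $C$ to $-\varepsilon$, $a-\varepsilon$ and $a-a'-\varepsilon$, respectively. The first two parts end with positive stocks congruent to $a-\varepsilon$ and $a-a'-\varepsilon$.

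Interchange the first two parts, together with their stocks. In the new order, we can choose $m_t$ in the three initial periods so that the slacks are

$$\varepsilon-a,\qquad a-a',\qquad a'.$$

These are nonnegative and have the same sum $\varepsilon$ as before. Hence the new plan has the same totals and is again minimal. But one of the last two slacks is positive and follows a positive stock. This contradicts (6) and proves the claim.

Now let $k>0$, and let $i\ge0$ be the smallest index with $k<2q_{i+1}$. Suppose that $\varepsilon\ge2\theta_{i-1}$. Then $i\ge1$, as $\varepsilon<C$, and so $k\ge2q_i$.

If $i$ is even, take $k_1=q_{i-1}$ and $k_2=q_i$. By (E1), $a=\theta_{i-1}$ and $a'=\theta_i$. If $i$ is odd, take $k_1=q_i-q_{i-1}$ and $k_2=q_{i-1}$. Since $0<\theta_{i-1}+\theta_i\le\varepsilon<C$, we get $a=\theta_{i-1}+\theta_i$, which also shows that $k_1\ne0$, and $a'=\theta_{i-1}$. In both cases (7) holds, contrary to the claim. So the block satisfies (4). $\square$

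There can still be exponentially many admissible blocks, but their vectors lie on few parabolas. A *family* $F$ is a sequence of blocks $I_0,\dots,I_{B_F}$ with a common tail and a common head such that

$$V(I_j)=V_F^0+jV_F^1+j^2V_F^2,\qquad j=0,\dots,B_F.$$

A family may contain blocks that are not admissible.

**Lemma 2.** *One can compute in polynomial time a set $\mathcal F$ of families that covers all admissible blocks and satisfies $\sum_{F\in\mathcal F}\log(B_F+2)=\mathcal O(n^3\log C)$.*

*Proof.* Each of the $n^2$ blocks with $k=0$ is a family by itself. For the others, fix $\alpha$, $\ell$ and $i$, write $q:=q_i$, and let $k$ range over $0\le k<2q_{i+1}$. Then $\varepsilon(k)=\gamma-kD+cC$, where $\gamma:=-d_{\alpha,\alpha+\ell-1}$ and the integer $c$ depends on $k$. By (E1),

$$C(cq-k\pi_i)=q\,\varepsilon(k)+(-1)^ik\theta_i-q\gamma .$$

If (4) holds, then by (E2) the right-hand side lies in a known interval of length less than $4C$. So $cq-k\pi_i$ takes at most four values. Since $\pi_i$ is coprime to $q$, the number $k$ lies in one of at most four known residue classes modulo $q$. Fix one of them.

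Counting the periods of class $\tau$ backwards from the end of the block gives

$$L_\tau(k)=k+\chi_\tau,\qquad W_\tau(k)=\sum_{j=0}^{k+\chi_\tau-1}g_\tau(j),\qquad g_\tau(j):=(\gamma_\tau+jD)\bmod C,$$

where $\chi_\tau\in\{0,1\}$ and $\gamma_\tau$ do not depend on $k$. We have $g_\tau(j+q)-g_\tau(j)=(-1)^i\theta_i$ unless $g_\tau(j)$ lies in a certain set of $\theta_i$ consecutive integers. By (E3), at most two indices $0\le j<2q_{i+1}$ are exceptional in this sense. Furthermore,

$$W_\tau(k+2q)-2W_\tau(k+q)+W_\tau(k)=\sum_{j=k+\chi_\tau}^{k+\chi_\tau+q-1}\big(g_\tau(j+q)-g_\tau(j)\big).$$

Within our residue class these summation ranges are disjoint. So, with at most two exceptions, the second difference equals $(-1)^iq\theta_i$ for all $k$ with $k+2q<2q_{i+1}$. In the same way, $\varepsilon(k+q)-\varepsilon(k)=-(-1)^i\theta_i$ for all but at most two $k$.

Cut the residue class after each of these at most $2n+2$ values of $k$. On each piece, $\varepsilon$ and all $L_\tau$ are affine in $k$, and all $W_\tau$ are quadratic. By (3), each piece is a family, and it has $B_F\le2q_{i+1}/q_i$. Summing over $\alpha$, $\ell$ and $i$ gives

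$$\mathcal O(n^3)\sum_{i=0}^{\rho-1}\Big(1+\log\frac{q_{i+1}}{q_i}\Big)=\mathcal O(n^3\log C).$$

The exceptional indices are found by integer programs in two variables [11]. The vector of a given block is found by counting lattice points in polygons [2], and $V_F^0,V_F^1,V_F^2$ follow by interpolation. $\square$

Let $K_B$ be the cone generated by the points $(1,j,j^2)$, $j=0,\dots,B$. Bogomolov, Fiorini, Maksimenko and Pashkovich [3] used the reflection relations of Kaibel and Pashkovich [9] to describe the convex hull of these points in size $\mathcal O(\log (B+2))$. In conic form, their construction is $K_0=\mathbb R_+\times\{(0,0)\}$ and

$$K_B=\big\{(z^0,\ z^1+\delta,\ z^2+B\delta)\ :\ (z^0,z^1,z^2)\in K_{\lfloor B/2\rfloor},\ \ 0\le\delta\le Bz^0-2z^1\big\}.$$

The largest $\delta$ maps the generator for $j$ to the generator for $B-j$. With these descriptions, the following program has $\mathcal O(n^3\log C)$ variables and constraints:

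$$
\begin{aligned}
\text{(MIP)}\quad\min\ &\sum_{\tau=1}^n(h_\tau S_\tau+f_\tau Y_\tau)\\
\text{s.t. }\ &(z_F^0,z_F^1,z_F^2)\in K_{B_F},&&F\in\mathcal F,\\
&\sum_{F\in\mathcal F}(z_F^0V_F^0+z_F^1V_F^1+z_F^2V_F^2)=(Nn,W,M),\\
&\sum_{F\text{ entering }\tau}z_F^0=\sum_{F\text{ leaving }\tau}z_F^0,&&\tau=1,\dots,n,\\
&(5),\quad \sigma_\tau\ge0,\quad 0\le Y_\tau\le Nb_\tau,&&\tau=1,\dots,n,\\
&Y_1+\dots+Y_n=Y,\quad Y\in\mathbb Z .
\end{aligned}
$$

The constraints do not depend on the costs. The only integer variable is the total number $Y$ of batches. We write $Y_{1\tau}:=Y_1+\dots+Y_\tau$, with $Y_{1,0}:=0$.

**Theorem 1.** *For Wagner–Whitin costs, (MIP) solves (CLCB), with or without the bounds $y_t\le b_t$. An optimal solution of (MIP) yields an optimal plan through (2) and*

$$\sum_{t=1}^{in+\tau}y_t=\Big\lceil\frac{iY+\lfloor Y_{1\tau}\rfloor}N\Big\rceil,\qquad 0\le i<N,\quad 1\le\tau\le n.\tag{8}$$

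The proof passes to a system of difference constraints in rounded variables, as Conforti, Di Summa, Eisenbrand and Wolsey [5] do for mixing-type sets. Evenly spread sequences such as (8) are known to minimize long-run averages of multimodular functions; see Hajek [8] and Altman, Gaujal and Hordijk [1].

*Proof.* By Lemmas 1 and 2, the totals of every plan with $y\le b$ extend to a feasible solution of (MIP). So the optimal value of (MIP) is at most that of (CLCB).

For the converse, take an optimal solution of (MIP). Expanding each $z_F$ in the generators of its cone gives weights $\lambda_I\ge0$ on blocks. They form a circulation, and $\sum_I\lambda_IV(I)=(Nn,W,M)$. For every function $\varphi$,

$$\sum_I\lambda_I\sum_{t\in I,\ t\equiv\tau}\varphi(w^I_{t-1})=\sum_I\lambda_I\sum_{t\in I,\ t\equiv\tau-1}\varphi(w^I_t),\tag{9}$$

because the two sides differ by $\varphi(0)$ times the net flow out of node $\tau-1$. Taking $\varphi=1$ shows that $\sum_I\lambda_IL_\tau(I)$ is the same for all $\tau$, and hence equals $N$. For $\xi\in\mathbb Z$, define

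$$J_\tau(\xi):=\sum_I\lambda_I\sum_{t\in I,\ t\equiv\tau}\Big\lceil\frac{\xi-w^I_t}C\Big\rceil-\sigma_\tau .$$

Then

$$J_\tau(\xi)\le J_\tau(\xi+1),\qquad J_\tau(\xi+C)=J_\tau(\xi)+N,\qquad J_\tau(0)\le0.\tag{10}$$

Within a block, (1) gives $\lceil(\xi+d_t-w_{t-1})/C\rceil\le\lceil(\xi-w_t)/C\rceil+m_t$. Summing this and using (9) and (5), we obtain

$$J_{\tau-1}(\xi+d_\tau)\le J_\tau(\xi)+Y_\tau.\tag{11}$$

Since $\sum_{\xi=1-C}^0\lceil(\xi-w)/C\rceil=-w$ for every integer $w$, (5) also shows that the optimal value of (MIP) is at least

$$\Phi:=\sum_{\tau=1}^n\Big(f_\tau Y_\tau-h_\tau\sum_{\xi=1-C}^0J_\tau(\xi)\Big).$$

We now round. For $u\in[0,1)$, put

$$Y'_\tau:=\lfloor Y_{1\tau}+u\rfloor-\lfloor Y_{1,\tau-1}+u\rfloor,\qquad J'_\tau(\xi):=\lfloor J_\tau(\xi)+Y_{1\tau}+u\rfloor-\lfloor Y_{1\tau}+u\rfloor .$$

Because $Y$ is an integer, $\tau=0$ and $\tau=n$ give the same function $J'_\tau$, and $\sum_\tau Y'_\tau=Y$. By the monotonicity of the floor function, $(J',Y')$ satisfies (10), (11) and $0\le Y'_\tau\le Nb_\tau$. Let $\Phi(u)$ be the expression $\Phi$ evaluated at $(J',Y')$. Its mean over $u$ is $\Phi$.

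To turn $(J',Y')$ into plans, let

$$s_\tau(j):=\max\{\xi: J'_\tau(\xi)\le j\},\qquad j\in\mathbb Z .$$

By (10), $s_\tau(j)\ge0$ for $j\ge0$, and $s_\tau(j+N)=s_\tau(j)+C$. By (11),

$$s_{\tau-1}(j+Y'_\tau)\ge d_\tau+s_\tau(j).\tag{12}$$

The sum $\sum_{j=0}^{N-1}s_\tau(j)$ counts the triples $(j,\xi,c)$ with $0\le j<N$, $1-C\le\xi\le0$, $c\ge1$ and $J'_\tau(\xi+cC)\le j$. The last condition says $J'_\tau(\xi)\le j-cN$, and $j-cN$ runs once through the negative integers. The sum therefore equals $-\sum_{\xi=1-C}^0J'_\tau(\xi)$.

Regard each pair $(\tau,j)$ with $0\le j<N$ as a period of class $\tau$. Give it the final stock $s_\tau(j)$, the predecessor $(\tau-1,(j+Y'_\tau)\bmod N)$, and $\lfloor(j+Y'_\tau)/N\rfloor$ batches. These batch numbers lie between $0$ and $b_\tau$, and their sum over $j$ is $Y'_\tau$. Inequality (1) holds by (12), and the $Nn$ periods cost $\Phi(u)$ in total.

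Going back one season adds $Y$ to $j$ modulo $N$. So the periods form $g:=\gcd(N,Y)$ cycles of $N/g$ seasons each. Repeating a cycle $g$ times gives a plan, and the $g$ plans obtained in this way have mean cost $\Phi(u)$. Thus every $\Phi(u)$, and hence $\Phi$, is at least the optimal value of (CLCB). The two optimal values agree.

It follows that $\Phi(u)$ equals the optimal value for almost all $u$. As it is a right-continuous step function, this holds for $u=0$, and then all $g$ plans are optimal. Along each cycle we have $j_{t-1}+Ny_t=j_t+Y'_t$. Summing this from $j_0=0$ and using $0\le j_t<N$ gives (8). $\square$

The optimal value of (MIP) with $Y$ fixed is a convex function of $Y$. It therefore suffices to solve the linear relaxation and then to try the two integers nearest to its value of $Y$. So three linear programs of polynomial size solve (CLCB) with Wagner–Whitin costs. If the cycle length is free, one is enough.

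**Corollary 1.** *For Wagner–Whitin costs, with or without the bounds $y_t\le b_t$, the least cost per season over all $N$ is the optimal value of the linear relaxation of (MIP) for $N=1$.*

*Proof.* Dividing a solution of (MIP) by $N$ gives a solution of this linear program. Conversely, multiplying a rational optimal solution by the denominator $N$ of its $Y$ gives a solution of (MIP). Now apply Theorem 1. $\square$

## 1 General costs

We drop the Wagner–Whitin condition and the bounds $b_t$. Let $X_\tau$ be the total production in class $\tau$. A *formulation* is a rational linear system in the totals $S_\tau,X_\tau,Y_\tau$ and further variables, some of which may be declared integer. It must not depend on the costs, and minimizing $\sum_\tau(h_\tau S_\tau+p_\tau X_\tau+f_\tau Y_\tau)$ over it must give the optimal value for all nonnegative costs.

We use two lower bounds for the complete graph on $\nu$ nodes. Every linear extended formulation of its perfect matching polytope has $2^{\Omega(\nu)}$ inequalities (Rothvoß [15]). Every mixed integer extended formulation of its matching polytope of polynomial size has $\Omega(\nu/\log\nu)$ integer variables (Cevallos, Weltge and Zenklusen [4]). In the latter, the polytope is to be the convex hull of an affine image of the mixed integer solutions.

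**Theorem 2.** *The following holds for both (CLCB) and (LCB) with seasonal data.*

*(a) With $N$ given in binary, the problem is NP-hard, even if $p_t+h_t\ge p_{t+1}$ fails for only one class.*

*(b) For infinitely many $n$ there are $d,C,N$ of encoding length polynomial in $n$ such that every formulation without integer variables has $2^{\Omega(\sqrt n)}$ inequalities, and every formulation of size polynomial in $n$ has $\Omega(\sqrt n/\log n)$ integer variables.*

*Proof.* Let $E_1,\dots,E_\mu$ be subsets of $\{0,\dots,\nu-1\}$, each of size $\nu/\kappa$ for an integer $\kappa$. Put

$$R:=\sum_{j=0}^{\nu-1}(\kappa+1)^j,\quad A:=2\kappa R,\quad a_i:=2A+\sum_{j\in E_i}(\kappa+1)^j,\quad N_0:=2\kappa A+R .$$

Since $2A<a_i\le2A+R$, any $\zeta\in\mathbb Z_+^\mu$ with $\sum_ia_i\zeta_i=N_0$ has $\sum_i\zeta_i=\kappa$. No carries then occur when the numbers $a_i-2A$ are added in base $\kappa+1$. So these $\zeta$ are exactly the incidence vectors of the partitions of the ground set into sets $E_i$.

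For $i=1,\dots,\mu$ in turn, write down three *runs*, each an arithmetic progression with difference $-2$:

1. $3A$ terms, starting at $6A-1$;
2. $a_i-A$ terms, starting at $-1$;
3. $A$ terms, starting at $-1-\eta_i$, where $\eta_i:=3A-(a_i-A)^2/A$.

From $A<a_i-A\le3A/2$ we get $0<\eta_i<2(a_i-A)$. The first run is positive and has sum $9A^2$. The other two form *window* $i$, which consists of $a_i$ negative terms with sum $-4A^2$.

Let $C$ be the total number of terms, and read the list cyclically as a function $G$ on $\mathbb Z/C\mathbb Z$. Let $e_{2i+1}$ and $e_{2i+2}$ be the last positions of the second and third run for $i$, and put $n:=2\mu+2$. The increment $G(z+1)-G(z)$ exceeds $-2$ for $z=e_3,\dots,e_n$ and equals $-2$ elsewhere. Therefore the numbers

$$h_\tau:=\big(G(e_\tau+1)-G(e_\tau)+2\big)/C,\qquad\tau=3,\dots,n,$$

are positive and sum to $2$. Comparing increments shows that there is a constant $\lambda$ with

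$$\sum_{\tau=3}^nh_\tau\big((e_\tau-z)\bmod C\big)=G(z)+\lambda\qquad\text{for all }z.$$

Since $G$ takes negative values, $\lambda>0$.

We complete the instance as follows. Let $N:=N_0$ for (CLCB), and $N:=N_0+a_\mu$ for (LCB). Put $h_1=h_2:=0$, $d_1:=C+1$, $d_2:=C$ and $e_2:=e_n$. For $\tau\ge3$, choose $d_\tau\in[C,2C)$ congruent to $e_{\tau-1}-e_\tau$ modulo $C$. With $Q:=N\lambda+1$, let

$$(p_2,f_2):=(Q,4A^2),\qquad(p_\tau,f_\tau):=(0,CQ)\quad\text{for }\tau\ne2 .$$

The Wagner–Whitin condition fails only for class $1$. Define the *excess* of a solution as its cost minus $QND+N\lambda$. It equals

$$Q\sum_{t\not\equiv2}(Cy_t-x_t)+4A^2\sum_{t\equiv2}y_t+\sum_th_ts_t-N\lambda .$$

For fixed $y$, the variables $(s,x)$ form a network flow with integer data. So the optimal solutions lie in the convex hull of the integral optimal solutions, and we consider only integral ones. If $x_t<Cy_t$ for some $t\not\equiv2$, the excess is positive.

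Otherwise, put $z_j:=e_n-s_{jn}$ modulo $C$ for $j=0,\dots,N$. In season $j$, the stock of class $\tau\ge2$ is congruent to $e_\tau-z_j$, and the production of class $2$ is congruent to $z_{j-1}+1-z_j$. Call $j$ a *jump* if $z_j\ne z_{j-1}+1$. The excess is then at least

$$\sum_{j=1}^NG(z_j)+4A^2\cdot(\text{number of jumps}),\tag{13}$$

and equality forces the stocks of the classes $\tau\ge3$ to be $(e_\tau-z_j)\bmod C$.

The boundary condition is $z_0=z_N$ for (CLCB), and $z_0=z_N=e_n$ for (LCB). Every such sequence comes from a solution with excess (13). Indeed, take the stocks $(e_\tau-z_j)\bmod C$ for $\tau\ge2$, and produce $(z_{j-1}+1-z_j)\bmod C$ in class $2$. Since all demands are at least $C$, the balance equations give nonnegative stocks in class $1$, and nonnegative multiples of $C$ for all other production quantities.

Cut $z_1,\dots,z_N$ before each jump into stretches of consecutive positions, reading the sequence cyclically for (CLCB). The sum of $G$ over a stretch is at least $-4A^2$, with equality only if the stretch is a window. This is clear if the stretch meets at most one window. If it meets $c\ge2$ windows, counted with repetition, then the sum is at least $9A^2(c-1)-4A^2c>0$.

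A stretch that does not begin with a jump has positive sum. For (CLCB), it consists of complete turns around the list. For (LCB), it starts at the beginning of a positive run.

Hence (13) is nonnegative, and it is zero exactly if $z_1,\dots,z_N$ is a concatenation of windows. For (LCB), the last one must be window $\mu$. In both cases the minimum excess is zero if and only if $\sum_ia_i\zeta_i=N_0$ has a solution in $\mathbb Z_+^\mu$. Exact cover by 3-sets is NP-complete [6], and (a) follows.

For (b), let the $E_i$ be the edges of the complete graph on an even number $\nu$ of nodes. Then $n=\Theta(\nu^2)$, and $\log C$ and $\log N$ are $\mathcal O(\nu\log\nu)$. In an integral optimal solution, the stock of class $2i+2$ in season $j$ minus that of class $2i+1$ equals $A-C$ if $z_j$ lies in the third run for $i$, and $A$ otherwise. If window $i$ is used $\zeta_i$ times, this gives

$$S_{2i+2}-S_{2i+1}=AN-AC\zeta_i .$$

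So an affine function of $S_3,\dots,S_n$ maps the convex hull of the optimal totals onto the perfect matching polytope. For (LCB), it subtracts one from $\zeta_\mu$.

Let $P$ be the convex hull of the totals of all solutions, and let $P'$ be the convex hull of the totals permitted by a given formulation. Both are polyhedra [12], and they have the same minimum for every nonnegative objective. Thus $P+\mathbb R_+^{3n}=P'+\mathbb R_+^{3n}$. For our costs, their optimal faces therefore have the same projection onto the coordinates with positive cost, which include $S_3,\dots,S_n$.

Adding the equation that the objective takes its optimal value thus turns the formulation into a mixed integer extended formulation of the perfect matching polytope. That polytope projects onto the matching polytope of the complete graph on $\nu/2$ nodes. The bounds of [15] and [4] now give (b). $\square$

## 2 Extensions

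For cyclic lot-sizing with constant batches, one integer variable removes the number of seasons from the size of a formulation under Wagner–Whitin costs, while general costs require many. We add three comments.

First, the dependence on $C$ in Corollary 1 is best possible. Let $n=1$ and $d_1=1$. An admissible block has length $j\le C$, one batch, and total stock $j(j-1)/2$. So the least cost per season is $\min_{1\le j\le C}\big(h(j-1)/2+f/j\big)$, and each $j$ is the unique minimizer for suitable $h,f>0$. A linear program with cost-independent constraints that yields this value has at least $C$ faces, and hence at least $\log_2C$ inequalities. We do not know the best exponent of $n$.

Second, Stephan [16] points out that his aggregation appears to be incompatible with bounds on the $y$-variables. For Wagner–Whitin costs, Theorem 1 needs only the $n$ aggregated bounds $Y_\tau\le Nb_\tau$, since (8) spreads the batches of each class evenly over the seasons. The choice $b_t=1$ gives the cyclic version of the classical constant capacity model.

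Third, two cases are not settled here. For (LCB) with Wagner–Whitin costs, Theorem 1 finds the best starting class, but it does not treat a prescribed one. For general costs, Theorem 2 depends on a prescribed $N$. It leaves open whether the problem with free cycle length has a linear formulation of size polynomial in $n$ and $\log C$.
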